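# An isoperimetric problem for cones of light: poor apices and a Brunn–Minkowski inequality for triangles

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $P$ be a convex body in $\mathbb R^n$, $n\ge2$, and let $0<s<1$. Add to $P$ every exterior point from which no conic light beam of sharpness larger than $s$ captures $P$. We prove that the resulting region has volume at least $(1-s^2)^{-n/2}\operatorname{vol}(P)$, with equality exactly for balls. The proof rests on a nonlinear Brunn–Minkowski inequality. Let $A,B\subseteq\mathbb R^n$ be nonempty and compact, and let $\lambda,\mu,1$ be the side lengths of a nondegenerate triangle. The points $z$ such that $\|z-b\|=\lambda\|a-b\|$ and $\|z-a\|=\mu\|a-b\|$ for some $a\in A$, $b\in B$ form a set $A\diamond B$ with
$$\operatorname{vol}(A\diamond B)^{1/n}\ge\lambda\operatorname{vol}(A)^{1/n}+\mu\operatorname{vol}(B)^{1/n}.$$
For $n\ge3$ and sets of positive volume, equality holds exactly for concentric balls.

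**Keywords** Illumination problem · Aperture angle · Isoptic surface · Brunn–Minkowski inequality · Heat equation · Maximum principle

## 1 Introduction

Optimizing the angle under which an object is seen or lit is a classical theme of geometry; see [6,14] for dimensions two and three. Astorino, Gaudioso and Seeger [1] studied it in $\mathbb R^n$ by means of the conic light beams
$$C(z,y,s):=\{x\in\mathbb R^n:\langle y,x-z\rangle\ge s\|x-z\|\}.$$
Here $z$ is the apex, the unit vector $y$ is the axis, and $s\in[0,1]$ is the sharpness coefficient. The aperture angle is $2\arccos s$.

Let $n\ge2$ and let $P\subseteq\mathbb R^n$ be a convex body, that is, a compact convex set with nonempty interior. The main example is the convex hull of a finite sample. The best sharpness available at a point $z\notin P$ is
$$\Phi(z):=\max\{s:P\subseteq C(z,y,s)\text{ for some unit vector }y\}.$$
The illumination problem of [1] is to maximize $\Phi$ over a prescribed set. We fix instead a threshold $s\in\,]0,1[$ and consider the *region of poor apices*
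$$N_s(P):=P\cup\{z\notin P:\Phi(z)\le s\}.$$
Lemma 2.5 of [1] encloses this region in a ball of radius $r_P/\sqrt{1-s^2}$, where $r_P$ is the circumradius of $P$. Our question goes in the opposite direction: how small can the region be?
$$\begin{cases}\text{minimize }\operatorname{vol}(N_s(P))\\ P\text{ a convex body with }\operatorname{vol}(P)=1.\end{cases}\tag{1}$$

Write $\mathbb B_n$ for the closed unit ball and $\operatorname{rad}(X):=[\operatorname{vol}(X)/\operatorname{vol}(\mathbb B_n)]^{1/n}$. We prove that
$$\operatorname{rad}(N_s(P))\ge\frac{\operatorname{rad}(P)}{\sqrt{1-s^2}},\tag{2}$$
and that balls are the only solutions to (1).

The bound (2) is a consequence of a result that involves neither cones nor convexity. Fix two numbers $\lambda,\mu$ with
$$|\lambda-\mu|<1<\lambda+\mu,\tag{3}$$
and consider the family of triangles of prescribed shape
$$\mathcal M:=\{(a,b,z)\in(\mathbb R^n)^3:\ \|z-b\|=\lambda\|a-b\|,\ \|z-a\|=\mu\|a-b\|\}.$$
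For nonempty compact sets $A,B$, the set of third vertices is
$$A\diamond B:=\{z:(a,b,z)\in\mathcal M\text{ for some }a\in A,\ b\in B\}.$$
We prove that
$$\operatorname{rad}(A\diamond B)\ge\lambda\operatorname{rad}(A)+\mu\operatorname{rad}(B).\tag{4}$$
In the limiting case $\lambda+\mu=1$ the triangles are flat, $A\diamond B=\lambda A+\mu B$, and (4) is the Brunn–Minkowski inequality. Under (3) the inequality is more rigid: for $n\ge3$, the only extremal pairs of positive volume are concentric balls.

The closest earlier work is planar. For $n=2$ the boundary of $N_s(P)$ is an isoptic curve, a notion studied by Green [11] among others. Cufí, Gallego and Reventós [9] expressed the enclosed area through the Fourier coefficients of the support function. Bruna, Cufí and Reventós [7, Theorem 5.2] used that formula to obtain (2) when the isoptic curve is a circle. We do not claim the planar case as new. In space, isoptic surfaces defined by solid angles are computed in [8], and an isoperimetric problem for shadows is treated in [13]. We know of no previous statement of (2) for $n\ge3$.

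In even dimensions, (4) reduces to the classical inequality by means of a complex structure (Remark 2.1). What is new in (4) is therefore the case of odd dimensions, including $n=3$, and the description of equality for all $n\ge3$.

The idea of propagating a Prékopa–Leindler hypothesis along the heat flow is due to Borell [4,5], and we follow the scheme of Barthe and Huet [2]. Those works concern linear combinations of sets. The triangle inequalities between the coefficients already appear in their Gaussian results. Shenfeld and van Handel [15] used a degenerate strong maximum principle to settle equality cases in that setting. Our contribution to the method is to run it on the nonlinear set $\mathcal M$, using the group of similarities.

Section 2 is devoted to (4). Section 3 solves (1) and gives two consequences.

## 2 Theoretical aspects of the set of third vertices

### 2.1 Preliminary material on triangles of prescribed shape

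Condition (3) is in force throughout this section. The set $\mathcal M$ is closed, and it is invariant when a similarity is applied to all three points. On $\mathcal M$ one has $\|z\|\le\|a\|+\mu\|a-b\|$. Hence $A\diamond B$ is compact when $A$ and $B$ are.

By (3) there are nonreal complex numbers $\alpha,\beta$ with
$$\alpha+\beta=1,\qquad|\alpha|=\lambda,\qquad|\beta|=\mu .$$
Their quotient is also nonreal. If a two-dimensional subspace of $\mathbb R^n$ is identified isometrically with $\mathbb C$, then
$$(a,b,\alpha a+\beta b)\in\mathcal M\quad\text{for all }a,b\text{ in this subspace}.\tag{5}$$

We use the classical Brunn–Minkowski theorem in the following form [10,12]. For nonempty compact sets one has $\operatorname{rad}(X+X')\ge\operatorname{rad}(X)+\operatorname{rad}(X')$. If both have positive volume, equality holds only when they are homothetic convex bodies.

*Remark 2.1* If $n$ is even and $\mathbb R^n=\mathbb C^{n/2}$, then $\alpha A+\beta B\subseteq A\diamond B$, and (4) follows at once. If $n$ is odd, there is not even a continuous rule $z(a,b)$ for choosing the third vertex. Indeed, the component of $z(a,0)$ orthogonal to $a$ would be a nowhere vanishing tangent field on the even-dimensional sphere $\|a\|=1$.

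Fix weights $p,q>0$ with $p+q=1$. Identify $\Pi:=\mathbb R^2\times\{0\}$ with $\mathbb C$ and define the *reference triangle*
$$a_0:=p/\alpha,\qquad b_0:=q/\beta,\qquad z_0:=\alpha a_0+\beta b_0=1 .$$
Since $\alpha/\beta$ is nonreal, $a_0\ne b_0$. Since $z_0-a_0=\beta(b_0-a_0)$, the three points are affinely independent.

Let $\mathcal G$ be the Lie group of similarities $Sx=o+\rho Rx$, where $o\in\mathbb R^n$, $\rho>0$ and $R\in O(n)$. The triples of $\mathcal M$ with $a\ne b$ are exactly the triples $(Sa_0,Sb_0,Sz_0)$ with $S\in\mathcal G$. The remaining ones have the form $(o,o,o)$.

The Lie algebra $\mathfrak g$ consists of the vector fields $X(x)=k+\sigma x+Mx$, with $k\in\mathbb R^n$, $\sigma\in\mathbb R$ and $M$ skew-symmetric. It contains
$$E(x):=x,\qquad L_{ij}(x):=x_ie_j-x_je_i .$$
For $\xi=(\xi_1,\xi_2,\xi_3)\in(\mathbb R^n)^3$ and $X\in\mathfrak g$, set
$$\begin{aligned}\ell_X(\xi)&:=\langle\xi_3,X(z_0)\rangle-p\langle\xi_1,X(a_0)\rangle-q\langle\xi_2,X(b_0)\rangle,\\ Q(\xi)&:=\|\xi_3\|^2-p\|a_0\|^2\|\xi_1\|^2-q\|b_0\|^2\|\xi_2\|^2 .\end{aligned}$$
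The next lemma explains the choice of the reference triangle.

**Lemma 2.2** *If $\ell_X(\xi)=0$ for all $X\in\mathfrak g$, then $\xi_1,\xi_2,\xi_3\in\Pi$ and $Q(\xi)=0$.*

*Proof* Let $e\perp\Pi$, $m\in\Pi$ and $\kappa\in\mathbb R$. The field
$$X(x)=\kappa e+\langle m,x\rangle e-\langle e,x\rangle m$$
belongs to $\mathfrak g$ and equals $(\kappa+\langle m,x\rangle)e$ on $\Pi$. An affine function on $\Pi$ can take arbitrary values at $a_0,b_0,z_0$. Hence each $\xi_i$ is orthogonal to $e$, and so $\xi_i\in\Pi$.

For $k,c\in\mathbb C$, the field $X=k+(\operatorname{Re}c)E+(\operatorname{Im}c)L_{12}$ equals $k+cx$ on $\Pi$. Its values at $a_0$ and $b_0$ can be prescribed freely, and $X(z_0)=\alpha X(a_0)+\beta X(b_0)$. Therefore
$$p\xi_1=\bar\alpha\xi_3,\qquad q\xi_2=\bar\beta\xi_3 .$$
As $\|a_0\|=p/\lambda$ and $\|b_0\|=q/\mu$, we obtain $\|a_0\|\|\xi_1\|=\|b_0\|\|\xi_2\|=\|\xi_3\|$. Thus $Q(\xi)=0$. $\square$

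### 2.2 Link with the heat equation

Let $f_t,g_t,h_t$, for $t>0$, be positive smooth solutions on $\mathbb R^n$ of
$$\partial_tf_t=\|a_0\|^2\Delta f_t,\qquad\partial_tg_t=\|b_0\|^2\Delta g_t,\qquad\partial_th_t=\Delta h_t.\tag{6}$$
Write $u=\log f_t$, $v=\log g_t$, $w=\log h_t$, and define
$$\begin{aligned}\Lambda(a,b,z,t)&:=w(z,t)-p\,u(a,t)-q\,v(b,t),\\ \Theta(S,t)&:=\Lambda(Sa_0,Sb_0,Sz_0,t).\end{aligned}$$
We regard each $X\in\mathfrak g$ as a left-invariant vector field on $\mathcal G$:
$$X\Theta(S,t)=\frac{d}{d\tau}\Theta(S\circ\exp(\tau X),t)\Big|_{\tau=0}.$$
By the chain rule,
$$X\Theta=\ell_X(\xi),\quad\text{where}\quad\xi:=\big(\rho R^T\nabla u(Sa_0),\ \rho R^T\nabla v(Sb_0),\ \rho R^T\nabla w(Sz_0)\big).\tag{7}$$
The function $\Theta$ turns out to solve a degenerate parabolic equation on $\mathcal G$.

**Lemma 2.3** *There are smooth functions $c_j$ on $\mathcal G\times\,]0,\infty[$ and fields $X_j\in\mathfrak g$ such that*
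$$\rho^2\partial_t\Theta=E^2\Theta+\sum_{i<j}L_{ij}^2\Theta+\sum_jc_jX_j\Theta.\tag{8}$$

*Proof* Let $\mathcal L:=E^2+(n-2)E+\sum_{i<j}L_{ij}^2$. As a differential operator on $\mathbb R^n$, it equals $\|x\|^2\Delta$, by the polar form of the Laplacian. Given a smooth function $\phi$ and a point $x_0$, applying $\mathcal L$ to the function $S\mapsto\phi(Sx_0)$ on $\mathcal G$ therefore gives
$$\|x_0\|^2\Delta(\phi\circ S)(x_0)=\rho^2\|x_0\|^2(\Delta\phi)(Sx_0).$$
By (6),
$$\partial_tu=\|a_0\|^2(\Delta u+\|\nabla u\|^2),$$
and similarly for $v$ and $w$, with factors $\|b_0\|^2$ and $\|z_0\|^2=1$. Hence
$$\rho^2\partial_t\Theta=\mathcal L\Theta+Q(\xi).$$

Let $\{X_j\}$ be a basis of $\mathfrak g$. By Lemma 2.2, the quadratic form $Q$ vanishes on the common kernel of the linear forms $\ell_{X_j}$. Choosing coordinates adapted to this kernel, one sees that $Q=\sum_jk_j\ell_{X_j}$ for suitable linear forms $k_j$. By (7),
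$$Q(\xi)=\sum_jk_j(\xi)\,X_j\Theta .$$
Absorbing the term $(n-2)E\Theta$ into this sum yields (8). $\square$

The triangles reduced to a point require a separate argument, which is included in the following lemma.

**Lemma 2.4** *Let $t>0$ and let $(a,b,z)$ minimize $\Lambda(\cdot,t)$ on $\mathcal M$. Then $\partial_t\Lambda(a,b,z,t)\ge0$. If $a=b$, then in addition $\nabla h_t(z)=0$.*

*Proof* If $a\ne b$, the corresponding similarity minimizes $\Theta(\cdot,t)$. At that point $X\Theta=0$ and $X^2\Theta\ge0$ for every $X\in\mathfrak g$, and (8) gives the conclusion.

Suppose that $a=b=z=o$. For each $(a',b',z')\in\mathcal M$, the whole line
$$(o,o,o)+\mathbb R(a',b',z')$$
lies in $\mathcal M$. Hence the vector $(-p\nabla u,-q\nabla v,\nabla w)$, evaluated at $o$, is orthogonal to $\mathcal M$.

The set $\mathcal M$ spans $(\mathbb R^n)^3$. Indeed, subtracting two different triangles with the same base gives a vector $(0,0,x)$ with $x\ne0$. Rotating and scaling gives all vectors of this form, and every pair $(a',b')$ is the base of a triangle in $\mathcal M$. So the three gradients vanish at $o$.

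The second derivative of $\Lambda$ in the direction $(Ra_0,Rb_0,Rz_0)$ is nonnegative. Averaging over $R\in O(n)$ gives
$$\Delta w-p\|a_0\|^2\Delta u-q\|b_0\|^2\Delta v\ge0\quad\text{at }o .$$
Since the gradients vanish, the left-hand side is $\partial_t\Lambda$. $\square$

Let $\mathcal F$ be the class of nonnegative continuous integrable functions on $\mathbb R^n$ that vanish at infinity and are not identically zero. Let $H_t=e^{t\Delta}$ be convolution with the kernel $(4\pi t)^{-n/2}e^{-\|x\|^2/4t}$. Given $f,g,h$, set
$$f_t:=H_{\|a_0\|^2t}f,\qquad g_t:=H_{\|b_0\|^2t}g,\qquad h_t:=H_th.\tag{9}$$
We can now state a Prékopa–Leindler inequality for triangles.

**Theorem 2.5** *Let $f,g,h\in\mathcal F$ satisfy*
$$h(z)\ge f(a)^pg(b)^q\quad\text{for all }(a,b,z)\in\mathcal M.\tag{10}$$
*Then $(f_t,g_t,h_t)$ satisfies (10) for every $t>0$, and*
$$\int h\ \ge\ \left[\Big(\frac\lambda p\Big)^n\int f\right]^p\left[\Big(\frac\mu q\Big)^n\int g\right]^q.\tag{11}$$

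*Proof* Fix $\varepsilon,T>0$ and form $\Lambda$ with the solutions $f_t$, $g_t$ and $h_t+\varepsilon$ of (6). This function extends continuously to $\mathcal M\times[0,T]$, with values in $]-\infty,+\infty]$, and it is nonnegative at $t=0$.

The functions $f_t$ and $g_t$ are bounded and vanish at infinity, uniformly for $t\in[0,T]$. A triple can tend to infinity in $\mathcal M$ only if $\|a\|+\|b\|\to\infty$. Since $w\ge\log\varepsilon$, it follows that $\Lambda\to+\infty$ at infinity, uniformly in $t$.

If $\Lambda+\varepsilon t$ took a negative value, it would therefore attain a negative minimum at some time in $]0,T]$. At that point $\partial_t\Lambda\le-\varepsilon$, contradicting Lemma 2.4. Thus $\Lambda+\varepsilon t\ge0$. Letting $\varepsilon\to0$ proves the first assertion.

In particular, $h_t(0)\ge f_t(0)^pg_t(0)^q$. Multiply by $(4\pi t)^{n/2}$ and let $t\to\infty$. This gives
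$$\int h\ge\Big[\|a_0\|^{-n}\int f\Big]^p\Big[\|b_0\|^{-n}\int g\Big]^q,$$
which is (11). $\square$

### 2.3 Volume of the set of third vertices

Passing from functions to sets only requires the right choice of weights.

**Theorem 2.6** *Let $n\ge2$ and let $\lambda,\mu$ satisfy (3). For all nonempty compact sets $A,B\subseteq\mathbb R^n$,*
$$\operatorname{rad}(A\diamond B)\ge\lambda\operatorname{rad}(A)+\mu\operatorname{rad}(B).$$
*Equality holds for concentric closed balls.*

*Proof* Write $D:=A\diamond B$ and $D_\delta:=(A+\delta\mathbb B_n)\diamond(B+\delta\mathbb B_n)$. By compactness, the sets $D_\delta$ decrease to $D$ as $\delta\downarrow0$. It is therefore enough to treat sets $A,B$ of positive volume. Put
$$r:=\lambda\operatorname{rad}(A)+\mu\operatorname{rad}(B),\qquad p:=\frac{\lambda\operatorname{rad}(A)}r,\qquad q:=\frac{\mu\operatorname{rad}(B)}r.\tag{12}$$

Consider the three functions
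$$x\mapsto\max\{0,\,1-\operatorname{dist}(x,X)/\delta\},\qquad X=A,\ B,\ D_\delta .$$
They belong to $\mathcal F$ and satisfy (10). As $\delta\downarrow0$, they decrease pointwise to the indicator functions $1_A,1_B,1_D$. By dominated convergence, both conclusions of Theorem 2.5 hold for these indicator functions. With the weights (12), each bracket in (11) equals $r^n\operatorname{vol}(\mathbb B_n)$. Hence $\operatorname{rad}(D)\ge r$.

Now let $A=r_1\mathbb B_n$ and $B=r_2\mathbb B_n$. Ptolemy's inequality for the points $0,a,b,z$ reads
$$\|z\|\,\|a-b\|\le\|a\|\,\|z-b\|+\|b\|\,\|z-a\|.$$
It implies that
$$\|z\|\le\lambda\|a\|+\mu\|b\|\quad\text{on }\mathcal M,\tag{13}$$
the case $a=b$ being clear from $\lambda+\mu>1$. So $D\subseteq(\lambda r_1+\mu r_2)\mathbb B_n$, and equality holds. $\square$

### 2.4 Which pairs of sets yield equality?

We need Bony's strong maximum principle [3, Théorème 3.1]. It is a local statement, and so it applies on manifolds:

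> Let $Y_0,Y_1,\dots,Y_m$ be smooth vector fields, and let $\Theta\ge0$ be a $C^2$ function with $\sum_{k=1}^mY_k^2\Theta+Y_0\Theta\le0$. If $\Theta$ vanishes at a point, then it vanishes along the integral curves of $Y_1,\dots,Y_m$ through that point.

**Theorem 2.7** *Let $n\ge3$, let $\lambda,\mu$ satisfy (3), and let $A,B\subseteq\mathbb R^n$ be compact sets of positive volume. Equality holds in (4) if and only if $A$ and $B$ are concentric closed balls.*

*Proof* Only necessity remains to be shown. Assume equality and keep the notation $D,r,p,q$ of the previous proof. Define $f_t,g_t,h_t$ by (9), starting from $1_A,1_B,1_D$. For $t>0$ these functions are smooth and positive, and they belong to $\mathcal F$. As seen above, they satisfy (10). Thus $\Lambda\ge0$ on $\mathcal M\times\,]0,\infty[$.

*Step 1. The function $\Theta(\cdot,1)$ has a zero.* Since $h_1$ is not constant, there is a closed ball $U$ on which $\nabla h_1$ does not vanish. The function $\Lambda(\cdot,1)$ tends to infinity at infinity on the closed set
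$$\{(a,b,z)\in\mathcal M:z\in U\}.$$
Hence it attains a minimum $\eta\ge0$ on this set.

Suppose that $\eta>0$. Take a nonzero continuous function $\chi$ supported in $U$, with $0\le\chi\le1$. Then the triple $(f_1,g_1,e^{-\eta\chi}h_1)$ still satisfies (10). The heat flow preserves integrals, so (11) gives
$$r^n\operatorname{vol}(\mathbb B_n)\le\int e^{-\eta\chi}h_1<\int h_1=r^n\operatorname{vol}(\mathbb B_n),$$
which is absurd.

So $\Lambda(a,b,z,1)=0$ for some $(a,b,z)\in\mathcal M$ with $z\in U$. The last assertion of Lemma 2.4 shows that $a\ne b$. Hence $\Theta(S_*,1)=0$ for some $S_*\in\mathcal G$. After translating $A$ and $B$ by the same vector, we may assume that $S_*(0)=0$.

*Step 2. The functions $f_1$ and $g_1$ are radial.* By (8), Bony's principle applies to $\Theta$ on $\mathcal G\times\,]0,\infty[$. The fields $Y_1,\dots,Y_m$ are $E$ and the $L_{ij}$, and
$$Y_0=\sum_jc_jX_j-\rho^2\partial_t .$$
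The flows of $E$ and the $L_{ij}$ generate all maps $\rho R$ with $\rho>0$ and $R\in SO(n)$. So $\Theta(S_*\circ\rho R,1)=0$ for all such $\rho$ and $R$. Since $n\ge3$, some reflection fixes $\Pi$ pointwise, and composing with it on the right does not change $\Theta$. Consequently,
$$\Theta(\rho R,1)=0\quad\text{for all }\rho>0,\ R\in O(n).$$

Each of these zeros is a minimum. By (7) and Lemma 2.2,
$$\nabla f_1(\rho Ra_0)\in R\Pi,\qquad\nabla g_1(\rho Rb_0)\in R\Pi .$$
Let $x\ne0$. Every two-dimensional subspace containing $x$ can be written as $R\Pi$ with $x=\rho Ra_0$. As $n\ge3$, the intersection of these subspaces is the line $\mathbb Rx$. Hence $\nabla f_1(x)\in\mathbb Rx$, and $f_1$ is constant on spheres centered at the origin. The same argument applies to $g_1$.

*Step 3. The sets are balls up to null sets.* Convolution with a Gaussian is injective on $L^1$ and commutes with orthogonal maps. By Step 2, the measures $1_A\,dx$ and $1_B\,dx$ are therefore invariant under $O(n)$. Their supports $A_0\subseteq A$ and $B_0\subseteq B$ are invariant compact sets, with the same volumes as $A$ and $B$.

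Let $a\in A_0$ and $b\in B_0$, and identify a two-dimensional subspace containing them with $\mathbb C$. By invariance, $\lambda a/\alpha\in A_0$ and $\mu b/\beta\in B_0$. By (5), $\lambda a+\mu b\in D$. Thus
$$\lambda A_0+\mu B_0\subseteq D .$$
Since $\operatorname{rad}(D)=r$, equality holds in the classical Brunn–Minkowski inequality for $\lambda A_0$ and $\mu B_0$. So both sets are convex, and by invariance $A_0=r_1\mathbb B_n$ and $B_0=r_2\mathbb B_n$, with $\lambda r_1+\mu r_2=r$. In particular, $D$ contains $r\mathbb B_n$, and $D\setminus r\mathbb B_n$ is a null set.

*Step 4. There are no further points.* Suppose that $a\in A$ and $\|a\|>r_1$. In a two-dimensional subspace containing $a$, choose $b$ so that $\beta b$ is a positive multiple of $\alpha a$ and $\|b\|$ is slightly smaller than $r_2$. Then $b\in\operatorname{int}(B)$, and the point $z=\alpha a+\beta b$ satisfies
$$\|z\|=\lambda\|a\|+\mu\|b\|>r .$$
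Moreover $b\ne a$, because $\alpha/\beta$ is nonreal. Hence $z\ne a$.

The similarities that fix $a$ and are close to the identity keep $b$ in $B$, and the images of $z$ under them fill a neighborhood of $z$. So $z\in\operatorname{int}(D)$, contradicting Step 3. Therefore $A=A_0$, and in the same way $B=B_0$. $\square$

### 2.5 Some particular cases

The restriction $n\ge3$ in Theorem 2.7 cannot be removed.

*Example 2.8* Let $n=2$, $\lambda=\mu=1/\sqrt2$ and $A=B=[-1,1]^2$. Here $\alpha=(1+i)/2$ and $\beta=\bar\alpha$. Since $\alpha A=\bar\alpha A$, one has
$$A\diamond A=\alpha A+\bar\alpha A=2\alpha A .$$
This square has twice the area of $A$, so equality holds in (4).

One may also prescribe only the angle at the third vertex. For $\gamma\in\,]0,\pi[$, let $V_\gamma(A,B)$ be the compact set of points $z$ such that
$$\langle a-z,b-z\rangle=\|a-z\|\,\|b-z\|\cos\gamma\quad\text{for some }a\in A,\ b\in B .$$

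**Corollary 2.9** *Let $n\ge2$, and let $A,B$ be compact sets with $r_1=\operatorname{rad}(A)>0$ and $r_2=\operatorname{rad}(B)>0$. Assume that $r_1+r_2\cos\gamma>0$ and $r_2+r_1\cos\gamma>0$, which is automatic for $\gamma\le\pi/2$. Then*
$$\operatorname{rad}(V_\gamma(A,B))\ \ge\ d:=\frac{\sqrt{r_1^2+r_2^2+2r_1r_2\cos\gamma}}{\sin\gamma}.$$
*Equality holds for concentric balls, and only for them if $n\ge3$.*

*Proof* On the ellipse $\lambda^2+\mu^2-2\lambda\mu\cos\gamma=1$, the linear form $\lambda r_1+\mu r_2$ has maximum $d$. The maximum is attained at
$$\lambda=\frac{r_1+r_2\cos\gamma}{d\sin^2\gamma},\qquad\mu=\frac{r_2+r_1\cos\gamma}{d\sin^2\gamma}.$$
These numbers are positive and hence satisfy (3). By the law of cosines, $A\diamond B\subseteq V_\gamma(A,B)$. Theorems 2.6 and 2.7 give the inequality and the necessary condition for equality.

Conversely, let $A$ and $B$ be balls centered at the origin, and let $z\in V_\gamma(A,B)$ come from points $a,b$. If $a\ne b$, the pair $(\|z-b\|,\|z-a\|)/\|a-b\|$ lies on the ellipse, and Ptolemy's inequality gives $\|z\|\le d$. If $a=b$, then $z=a$ and $\|z\|\le r_1\le d$. $\square$

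For $\gamma=\pi/2$ this is a Pythagorean inequality. The union $V$ of the spheres having a diameter $[a,b]$ with $a\in A$ and $b\in B$ satisfies
$$\operatorname{vol}(V)^{2/n}\ge\operatorname{vol}(A)^{2/n}+\operatorname{vol}(B)^{2/n}.$$

## 3 The region of poor apices

### 3.1 Elementary properties

For $z\notin P$ one has
$$\Phi(z)=\max_{\|y\|=1}\ \min_{a\in P}\frac{\langle y,a-z\rangle}{\|a-z\|}.$$
So $\Phi$ is continuous on the complement of $P$, with values in $]0,1[$. The region $N_s(P)$ is closed and increases with $P$. For a ball,
$$N_s(c+r\mathbb B_n)=c+\frac r{\sqrt{1-s^2}}\,\mathbb B_n.\tag{14}$$
In particular, $N_s(P)$ is always compact. The next lemma is a form of [1, Proposition 2.17]; we write $\operatorname{co}$ for the convex hull.

**Lemma 3.1** *If $z\in N_s(P)$, then $\operatorname{co}(\{z\}\cup P)\subseteq N_s(P)$.*

*Proof* Let $z'=(1-\tau)z+\tau x$ lie outside $P$, with $x\in P$ and $0\le\tau<1$. Then $z\notin P$. For every $a\in P$,
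$$a-z=(a-z')+\frac\tau{1-\tau}(x-z').$$
By convexity of the cones, $P\subseteq C(z',y,s')$ implies $P\subseteq C(z,y,s')$. Hence $\Phi(z')\le\Phi(z)\le s$. $\square$

### 3.2 Solution to the isoperimetric problem

We are ready to solve (1).

**Theorem 3.2** *Let $n\ge2$ and $0<s<1$. For every convex body $P\subseteq\mathbb R^n$,*
$$\operatorname{vol}(N_s(P))\ge(1-s^2)^{-n/2}\operatorname{vol}(P),$$
*with equality if and only if $P$ is a ball.*

*Proof* Put $\theta=\arccos s$ and $\lambda=\mu=1/(2\sin\theta)$, so that (3) holds. The triangles in $\mathcal M$ with $a\ne b$ are the isosceles triangles with angle $2\theta$ at $z$. If $z\in P\diamond P$ lies outside $P$, then two points of $P$ subtend the angle $2\theta$ at $z$. No beam with apex $z$ and smaller aperture contains both. Thus
$$P\diamond P\subseteq N_s(P).\tag{15}$$
Theorem 2.6 now gives the inequality, and (14) gives equality for balls. For $n\ge3$, Theorem 2.7 shows that there are no other cases of equality.

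It remains to examine equality for $n=2$. Place the centroid of $P$ at the origin, and write $\alpha=\lambda e^{i\varphi}$ with $\varphi=\pi/2-\theta$. The convex body $D=\alpha P+\bar\alpha P$ is contained in $N_s(P)$. By the classical Brunn–Minkowski theorem and the assumed equality, the two sets have the same area, and $\alpha P$ and $\bar\alpha P$ are homothetic. These last two bodies have the same area and centroid, so $\alpha P=\bar\alpha P$.

By Lemma 3.1, a point of $N_s(P)\setminus D$ would produce a subset of $N_s(P)\setminus D$ of positive area. Hence $N_s(P)=D=2\alpha P$.

Let $\sigma_X$ denote the support function of $X$. For a unit vector $y$,
$$\sigma_D(y)\cos\varphi=\sigma_P(e^{i\varphi}y)=\sigma_P(e^{-i\varphi}y).$$
So the point $\sigma_D(y)y$ lies on the two supporting lines of $P$ with normals $e^{\pm i\varphi}y$. These lines enclose $P$ in a sector of aperture $2\theta$, and therefore $\sigma_D(y)y\in N_s(P)=D$. It follows that
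$$\sigma_D(y')\ge\sigma_D(y)\langle y,y'\rangle\quad\text{for all unit vectors }y,y'.$$
Exchanging $y$ and $y'$, we obtain
$$|\log\sigma_D(y)-\log\sigma_D(y')|=O(\|y-y'\|^2).$$
Thus $\sigma_D$ is constant on the unit circle. So $D$ is a disc, and so is $P$. $\square$

*Remark 3.3* Together with (14), the theorem gives the two-sided estimate
$$\operatorname{rad}(P)\ \le\ \sqrt{1-s^2}\,\operatorname{rad}(N_s(P))\ \le\ r_P .$$
When $P$ is the convex hull of a finite sample, as in [1], the first inequality is strict. Its constant cannot be improved, as one sees from polytopes that exhaust a ball. By (15), the lower bound is already accounted for by apices at which just two equidistant points of $P$ force the aperture.

Since Theorem 3.2 holds at every level $s$, it also compares integrals of the optimal aperture $\vartheta_P(z):=2\arccos\Phi(z)$. In the plane, integrals of this kind go back to Crofton and Hurwitz; see [9].

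**Corollary 3.4** *Let $P\subseteq\mathbb R^n$ be a convex body, $n\ge2$, and let $P^*$ be a ball of the same volume. For every nondecreasing function $\psi:\,]0,\pi[\,\to[0,\infty[$,*
$$\int_{\mathbb R^n\setminus P}\psi(\vartheta_P(z))\,dz\ \ge\ \int_{\mathbb R^n\setminus P^*}\psi(\vartheta_{P^*}(z))\,dz .$$

*Proof* For the indicator function of an interval $[2\theta,\pi[$, the left-hand side equals $\operatorname{vol}(N_{\cos\theta}(P))-\operatorname{vol}(P)$, and Theorem 3.2 applies. Each nonempty set $\{\psi>\tau\}$ is an increasing union of such intervals. Apply monotone convergence and integrate over $\tau>0$. $\square$

### 3.3 The problem of Regiomontanus

The problem of Regiomontanus asks for the position from which an object looks largest. In [1, Remark 2.13] it is formulated as the minimization of $\Phi$ over the admissible apices. When these apices form the walls of a room, the optimal value has a sharp bound in terms of volumes alone. The room need not be convex.

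**Corollary 3.5** *Let $n\ge2$ and let $\Omega\subseteq\mathbb R^n$ be a bounded open set containing a convex body $P$. Then*
$$\min_{z\in\operatorname{bd}(\Omega)}\Phi(z)\ \le\ \left[1-\left(\frac{\operatorname{vol}(P)}{\operatorname{vol}(\Omega)}\right)^{2/n}\right]^{1/2}.$$
*Equality holds when $P$ and $\Omega$ are concentric balls.*

*Proof* Let $\tilde s$ be the minimum and let $0<s<\tilde s$. If some $z\in N_s(P)$ were outside $\Omega$, a segment from $z$ to $P$ would meet $\operatorname{bd}(\Omega)$. By Lemma 3.1, one would have $\Phi\le s$ at the meeting point, which is impossible. Hence $N_s(P)\subseteq\Omega$, and Theorem 3.2 gives
$$\operatorname{vol}(P)\le(1-s^2)^{n/2}\operatorname{vol}(\Omega).$$
Let $s\uparrow\tilde s$. The last assertion follows from (14). $\square$

For example, if a convex object fills one eighth of a three-dimensional room, then there is a point on the walls from which it cannot be lit by any beam of aperture less than $60^\circ$.
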